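# Evaluation complexity of Lipschitz *G*-variational inequality and fixed-point problems with a dominating set of solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent convergence theorem in Hilbert spaces endowed with graphs has hypotheses that force a single solution to be adjacent to every point. We determine the cost of assuming only that an unknown *set* of solutions dominates the graph. Let $A$ be $L$-Lipschitz, $L\ge2$, and $G$-$1$-inverse strongly monotone on a closed convex subset of the unit ball. If its zeros contain a dominating set of Gaussian width at most $w$, then a point with $\|Ax\|\le\varepsilon$ can be found with $\varepsilon^{-3}L^{O(1+w^2/\varepsilon^2)}$ evaluations, in any dimension. For small $\varepsilon$ and large $w/\varepsilon$, we construct examples on which every randomized method needs $L^{\Omega(w^2/\varepsilon^2)}$ evaluations. For small $\varepsilon$ and dominating sets of at most $k$ zeros, where $k\ge\varepsilon^{-3}$, the complexity is $k^{\Theta(\varepsilon^{-2}\ln L)}$. The same bounds hold for Lipschitz $G$-nonexpansive mappings, with the lower bounds in infinite dimension and for $L$ above an absolute constant. Only evaluations are counted.

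**Mathematics Subject Classification:** Primary 47H09; 47J20; secondary 68Q17; 90C60

**Keywords:** $G$-variational inequality problem; $G$-nonexpansive mapping; Dominating set; Gaussian width; Lower bound

## 1 Introduction

Let $C$ be a nonempty closed convex subset of the unit ball of a real Hilbert space $H$. Let $G$ be a directed graph with vertex set $C$ whose edge set $E(G)$ contains all loops. A set $D\subseteq C$ is *dominating* if for each $x\in C$ there is $p\in D$ with $(p,x)\in E(G)$. As usual in graph theory, $p$ may depend on $x$.

In 2008, Jachymski [1] proved a contraction principle in which the contraction inequality is needed only along edges. In 2015, Tiammee *et al.* [2] studied *$G$-nonexpansive* mappings $T:C\to C$. These send edges to edges and satisfy $\|Tx-Ty\|\le\|x-y\|$ for $(x,y)\in E(G)$. We write $F(T)$ for the set of fixed points of $T$.

In 2020, Kangtunyakarn [3] posed the *$G$-variational inequality problem* for $A:C\to H$. Its solution set $G\text{-}VI(C,A)$ consists of the points $x$ such that $\langle Ax,y-x\rangle\ge0$ whenever $(x,y)\in E(G)$. He treated *$G$-$\alpha$-inverse strongly monotone* operators, defined by
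$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad (x,y)\in E(G).$$
We take $\alpha=1$, which amounts to replacing $A$ by $\alpha A$.

In 2024, Khuangsatung, Singta and Kangtunyakarn [4] proved strong convergence of
$$x_{n+1}=P_C(I-\lambda A)\big(\beta_nu+(1-\beta_n)Sx_n\big)\tag{1}$$
to a common solution of both problems. Here $S$ is built from $G$-nonexpansive mappings $T_1,\dots,T_N$. They assume, among other things, that the common fixed points form a dominating set, that any two of them are adjacent, and that $G$ is transitive. It follows that each solution dominates the graph by itself. We ask what domination provides without transitivity, for (1) or for any other method.

If $D\subseteq A^{-1}(0)$ is dominating, then
$$\text{for every }x\in C\text{ there is }p\in D\text{ with }\langle Ax,x-p\rangle\ge\|Ax\|^2.\tag{2}$$
Test sets of this type go back to the existence theory of Karamardian [5]. For a singleton $D$, (2) is a form of the Minty condition, under which Anagnostides *et al.* [6] gave a polynomial-time method in finite dimension. Soleymani *et al.* [7] extended that method to inclusions and asked about weaker conditions.

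Without such structure, Hirsch *et al.* [8] and Rubinstein [9] proved lower bounds exponential in the dimension. On a *known* polytope one can enumerate sparse combinations of vertices, as in Barman [10]. We know of no published matching dimension-free bounds for an unknown set $D$.

We show that the relevant quantity is the Gaussian width of $D$. Let $L\ge2$ be a Lipschitz constant of $A$. Our contributions are as follows.

- If $D$ has width at most $w$, then $\varepsilon^{-3}L^{O(1+w^2/\varepsilon^2)}$ evaluations suffice for residual $\varepsilon$. We use neither transitivity, nor symmetry, nor convexity of $E(G)$, nor Property $G$. The method also covers the common problem of [4].
- The exponent is optimal up to a constant factor when $\varepsilon$ is small and $w/\varepsilon$ is large. This holds even if $G$ is symmetric and the solutions form a convex set of pairwise adjacent points.
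- For small $\varepsilon$ and $k\ge\varepsilon^{-3}$, the cost of a dominating set of $k$ solutions is polynomial in $k$, of degree $\Theta(\varepsilon^{-2}\ln L)$.

The upper bound combines Minkowski averages of candidate sets with two borrowed devices. One is the deformation onto cubical skeleta of Federer and Fleming [11]. The other is the splitting of weighted learners, as in Auer and Long [12]. The lower bound uses the hidden path idea of [8] on the cone of Lin and Sternfeld [13].

Section 2 collects the tools. Section 3 states the main results and proves the upper bound. Section 4 constructs the examples.

## 2 Preliminaries

We use the following conventions.

- $P_K$ is the metric projection onto $K$, $\mathbb B^m(r)$ is the closed ball of radius $r$ about $0$ in $\mathbb R^m$, and $a_+=\max\{a,0\}$.
- The letter $c$ denotes positive absolute constants that may change from line to line.
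- A *method* knows $C$ and the numerical parameters, but not $G$ or $D$. It evaluates the operators at adaptively chosen points of $C$ and returns a point of $C$. All other computation is free.

The residual $\|Ax\|$ is the natural one here. Suppose that $G$ is symmetric, $A$ is $G$-$1$-inverse strongly monotone, and $A^{-1}(0)$ is dominating. If $x\in G\text{-}VI(C,A)$ and $p$ is an adjacent zero, then $\|Ax\|^2\le\langle Ax,x-p\rangle\le0$. Hence $G\text{-}VI(C,A)=A^{-1}(0)$.

**Definition 2.1** The *Gaussian width* of a nonempty set $D\subseteq H$ is
$$w(D)=\sup_F\ \mathbb E\max_{p\in F}\langle g,p\rangle,$$
where $F$ runs over the nonempty finite subsets of $D$, and $g$ is a standard Gaussian vector in the span of $F$.

Width is unchanged by translations and convex hulls. It is positively homogeneous and additive under Minkowski sums. Moreover, $\operatorname{diam}D\le\sqrt{2\pi}\,w(D)$, and $k$ points of the unit ball have width at most $\sqrt{2\ln k}$.

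**Lemma 2.2** ([14, Chaps. 7 and 9], [15, Chap. 1])

(i) *(Sudakov) A $\delta$-separated subset of $D$ has at most $\exp(c\,w(D)^2/\delta^2)$ points.*

(ii) *If $Z\subseteq\mathbb R^d$ is bounded and $\Gamma$ is an $m\times d$ standard Gaussian matrix, then*
$$\mathbb E\sup_{u\in Z-Z}\big|\,\|\Gamma u\|-\sqrt m\,\|u\|\,\big|\le c\,w(Z).$$

(iii) *(Urysohn) A convex body in $\mathbb R^m$ has volume at most that of the ball with the same Gaussian width.*

The next lemma is a standard consequence of Hoffman's error bound.

**Lemma 2.3** ([16]) *If $Z$ is a polytope and $\Phi$ is linear, then $y\mapsto Z\cap\Phi^{-1}(y)$ is continuous on $\Phi Z$ in the Hausdorff metric.*

**Lemma 2.4** (Cellular approximation) *Let $\Sigma$ be a compact polyhedron of dimension at most $s$, let $Y$ be a finite cubical complex, and let $\varphi:\Sigma\to Y$ be continuous. There is a continuous map $\varphi'$ from $\Sigma$ to the $s$-skeleton of $Y$ such that $\varphi'(y)$ always lies in the smallest closed face containing $\varphi(y)$.*

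*Proof* Treat the faces of dimension greater than $s$ in order of decreasing dimension. In each open face, make the map piecewise linear over a small interior ball, so that it omits a point. Then project radially from that point onto the boundary of the face. ∎

**Lemma 2.5** (Benyamini and Sternfeld [17]) *In an infinite-dimensional Hilbert space there is a Lipschitz retraction of the unit ball onto the unit sphere.*

## 3 Main results

We first treat a known polytope. Its long directions must be resolved finely, but there are few of them. The following lemma exploits this at all scales at once, which avoids a factor $\ln(w/\delta)$ in the exponent.

**Lemma 3.1** *Let $Z\subseteq H$ be a polytope with $w(Z)\le w$, and let $\delta>0$ and $\kappa\ge2$. There is a set $X\subseteq Z$ with $|X|\le\kappa^{c(1+w^2/\delta^2)}$ and the following property. For every $(\kappa/\delta)$-Lipschitz map $v:Z\to H$ with $\|v\|\le1$, some $x\in X$ satisfies*
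$$\max_{z\in Z}\langle v(x),z-x\rangle\le\delta.$$

*Proof* By scaling, and then enlarging $w$, we may assume that $\delta=1$ and $w\ge1$.

*Step 1: coordinates.* Let $m=2^J$. Put $m_j=2^{J-j}$ for $0\le j\le J$, and $m_{J+1}=0$. Let $\Gamma$ be a standard Gaussian matrix with $m$ rows acting on the span of $Z$. Put $\Phi=\Gamma/\sqrt m$, and let $\Phi_j$ consist of the first $m_j$ rows of $\Phi$. Define
$$d_j=\max\{\|u\|:u\in Z-Z,\ \Phi_ju=0\},$$
so that $d_{J+1}=\operatorname{diam}Z$.

Lemma 2.2(ii) and the bound on the diameter give $\mathbb E\sqrt{m_j}\,d_{j+1}\le cw$ for $0\le j\le J$. For fixed $g\in\mathbb R^m$, the vector $\Phi^*g$ is $\|g\|/\sqrt m$ times a standard Gaussian vector, so $\mathbb E\,w(\Phi Z)\le w$. Thus
$$\sup_{u\in Z-Z}\big(\sqrt m\|u\|-\|\Gamma u\|\big)+\sum_{j=0}^J2^{-j}\sqrt{m_j}\,d_{j+1}+w(\Phi Z)$$
has expectation at most $c_1w$, with $c_1\ge1$ absolute. Choose $m$ with $(8c_1w)^2\le m<2(8c_1w)^2$, and put $r=1/8$. The three terms are nonnegative, so we can fix $\Phi$ with
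$$\|z-z'\|\le\|\Phi z-\Phi z'\|+r\qquad(z,z'\in Z),\tag{3}$$
$$\sum_{j=0}^J2^{-j}\sqrt{m_j}\,d_{j+1}\le r\sqrt m,\qquad w(\Phi Z)\le r\sqrt m.\tag{4}$$

Send each point of a maximal $r$-separated subset of $\Phi Z$ to one of its preimages in $Z$. By (3), this map is $2$-Lipschitz. Kirszbraun's theorem, followed by $P_Z$, extends it to a $2$-Lipschitz map $\Psi:\mathbb R^m\to Z$. Using (3) again, we obtain
$$\|\Psi(\Phi z)-z\|\le4r\qquad(z\in Z).\tag{5}$$

*Step 2: the set $X$.* Put $h=1/(8\kappa\sqrt m)$. By *grid $j$* we mean the cubical grid in $\mathbb R^m$ with vertex set $2^{-j}h\mathbb Z^m$. Let $Y_0$ be the union of the closed cubes of grid $0$ that meet $\Phi Z$. Given a union $Y_j$ of $m_j$-dimensional faces of grid $j$, let $Y_{j+1}$ be its $m_{j+1}$-skeleton, subdivided into faces of grid $j+1$. Then $Y_{J+1}$ is finite. Set $X=\Psi(Y_{J+1})$.

We have $Y_0\subseteq\Phi Z+\mathbb B^m(1/2)$ and $w(\mathbb B^m(1))\ge\sqrt m/2$. By (4) and Lemma 2.2(iii),
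$$\operatorname{vol}Y_0\le\operatorname{vol}\mathbb B^m(1)\le(5/\sqrt m)^m.$$
Hence $Y_0$ has at most $(40\kappa)^m$ cubes. Passing from $Y_j$ to $Y_{j+1}$ multiplies the number of top-dimensional faces by at most $3^{m_j}2^{m_{j+1}}$. Therefore $|X|\le(720\kappa)^m$, which is the required bound.

*Step 3: a system of equations.* Let $v$ be given. For $y\in\mathbb R^m$, let $y_{\le m_j}$ denote its first $m_j$ coordinates, and put
$$Z_j(y)=\{z\in Z:\Phi_jz=P_{\Phi_jZ}(y_{\le m_j})\},\qquad Z_{J+1}(y)=Z.$$
These polytopes vary continuously with $y$ by Lemma 2.3. The blocks $I_j=\{m_{j+1}+1,\dots,m_j\}$, $0\le j\le J$, partition the coordinates.

Fix $0<\tau<1$ and put $R=1+\max_{z\in Z}\|\Phi z\|$. We construct nested compact polyhedra $\Sigma_j$ with $\dim\Sigma_j\le m_j$, and continuous maps $\varphi_j:\Sigma_j\to Y_j$. Start with $\Sigma_0=[-R,R]^m$ and $\varphi_0=P_{\Phi Z}$.

Given $\Sigma_j$ and $\varphi_j$ with $j\le J$, define the continuous map
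$$\zeta_j(y)=P_{Z_{j+1}(y)}\big(\tau^{-1}v(\Psi\varphi_j(y))\big),\qquad y\in\Sigma_j.$$
The point $\zeta_j(y)$ maximizes $\langle v(\Psi\varphi_j(y)),\cdot\rangle$ over $Z_{j+1}(y)$ up to an error of $\tau\operatorname{diam}Z\cdot\max_{z\in Z}\|z\|$.

By Tietze's theorem and piecewise linear approximation, there is a piecewise linear map $g_j:\Sigma_0\to(-R,R)^{I_j}$ that differs from $(\Phi\zeta_j)_{I_j}$ by less than $\tau$ on $\Sigma_j$. After adding a small generic constant to $g_j$, the polyhedron
$$\Sigma_{j+1}=\{y\in\Sigma_j:y_{I_j}=g_j(y)\}$$
has dimension at most $m_j-|I_j|=m_{j+1}$. Indeed, on a simplex where $y_{I_j}-g_j(y)$ is affine, either its level sets have codimension $|I_j|$ or its image has measure zero. Lemma 2.4, applied to the restriction of $\varphi_j$, gives $\varphi_{j+1}:\Sigma_{j+1}\to Y_{j+1}$ with
$$\|\varphi_{j+1}(y)-\varphi_j(y)\|\le2^{-j}h\sqrt{m_j}.$$

Together, the maps $g_j$ form a continuous self-map of $\Sigma_0$. By Brouwer's theorem it has a fixed point, and this point lies in every $\Sigma_j$.

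Now let $\tau\to0$ along a sequence for which the fixed points and their images under all $\varphi_j$ and $\zeta_j$ converge. We obtain $y\in\mathbb R^m$, points $y_j\in Y_j$ for $j\le J+1$, and points $z_j\in Z_{j+1}(y)$ for $j\le J$. Put $v_j=v(\Psi y_j)$. Then $y_0=P_{\Phi Z}y$ and, for $j\le J$,
$$\|y_{j+1}-y_j\|\le2^{-j}h\sqrt{m_j},\qquad(\Phi z_j)_{I_j}=y_{I_j},\qquad\langle v_j,z_j\rangle=\max_{z\in Z_{j+1}(y)}\langle v_j,z\rangle.\tag{6}$$

*Step 4: the estimate.* We claim that $\Phi_jz_j=y_{\le m_j}$. For $j=J$ this is part of (6). If it holds for $j+1$, then $y_{\le m_{j+1}}\in\Phi_{j+1}Z$, so $\Phi_{j+1}z_j=y_{\le m_{j+1}}$. The remaining block is given by (6), which proves the claim.

Consequently $y=y_0=\Phi z_0$, the sets $Z_j(y)$ increase with $j$, and $z_0,z_j\in Z_j(y)$. The function
$$a_j(u)=\max_{z\in Z_j(y)}\langle u,z-z_0\rangle$$
is $d_j$-Lipschitz. Since $z_j\in Z_j(y)$, (6) gives $a_{j+1}(v_j)=a_j(v_j)$. Hence
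$$a_{j+1}(v_{j+1})\le a_j(v_j)+2\kappa\,2^{-j}h\sqrt{m_j}\,d_{j+1}.$$
By (3), $a_0(v_0)\le r$. Summing and using (4), we get $a_{J+1}(v_{J+1})\le2r$.

Finally, let $x=\Psi y_{J+1}\in X$, so that $v(x)=v_{J+1}$. By (5) and (6),
$$\|x-z_0\|\le4r+4h\sqrt m\le4r+\tfrac14.$$
Thus $\max_{z\in Z}\langle v(x),z-x\rangle\le6r+\frac14=1$. ∎

We now remove the assumption that the set is known.

**Theorem 3.2** *Let $N\ge0$, $L\ge2$ and $0<\varepsilon\le1$, and let $A_0,\dots,A_N:C\to H$ be $L$-Lipschitz. Suppose that an unknown set $D\subseteq C$ with $w(D)\le w$ has the following property: for every $x\in C$ there is $p\in D$ with*
$$\langle A_ix,x-p\rangle\ge\|A_ix\|^2\qquad(0\le i\le N).\tag{7}$$
*Then a deterministic method finds $x\in C$ with $\max_i\|A_ix\|\le\varepsilon$ using at most*
$$\varepsilon^{-3}\big((N+1)L\big)^{c(1+w^2/\varepsilon^2)}\tag{8}$$
*evaluations.*

*Proof* Put $\delta=\varepsilon/8$, $\kappa=(N+1)L$ and $\theta_i(x)=(\|A_ix\|-\varepsilon/2)_+$. Define
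$$v(x)=-\frac{\sum_i\theta_i(x)\,A_ix/\|A_ix\|}{\max\{\varepsilon/2,\ \sum_i\theta_i(x)\}},$$
where terms with $A_ix=0$ are omitted. The numerator and the denominator are $\kappa$-Lipschitz, and $\|v\|\le1$. Hence $v$ is $(\kappa/\delta)$-Lipschitz. Call $x$ *unsolved* if $\max_i\|A_ix\|>\varepsilon$. By (7), every unsolved $x$ has some $p\in D$ with
$$\langle v(x),p-x\rangle\ge4\delta.\tag{9}$$

By Lemma 2.2(i), $D$ contains a $\delta$-net $p_1,\dots,p_M$, with repetitions allowed, where $M=\lceil\exp(cw^2/\delta^2)\rceil$. The tuple $\mathbf p=(p_1,\dots,p_M)$ belongs to the known closed convex set
$$\mathcal K=\{\mathbf q\in C^M:w(\{q_1,\dots,q_M\})\le w\}\subseteq H^M.$$

The method keeps a finite list of weighted tuples from $\mathcal K$. It starts with one constant tuple of weight $1$. In each round, let $\lambda_{\mathbf q}$ be the weights divided by their sum, and form the Minkowski average
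$$Z=\sum_{\mathbf q}\lambda_{\mathbf q}\operatorname{conv}\{q_1,\dots,q_M\}\subseteq C.$$
This polytope has width at most $w$, however long the list is.

Evaluate the operators on the set $X$ of Lemma 3.1, and stop if some point is not unsolved. Otherwise the lemma provides an unsolved $x$ with
$$\sum_{\mathbf q}\lambda_{\mathbf q}\,a(\mathbf q)\le\delta,\qquad\text{where }a(\mathbf q)=\max_j\langle v(x),q_j-x\rangle\ge-2.\tag{10}$$
Call $\mathbf q$ *refuted* if $a(\mathbf q)\le2\delta$. Replace each refuted tuple by $M$ children, each with $1/(2M)$ times its weight. The $j$th child is obtained by adding $\delta v(x)$ to $q_j$ and projecting the tuple onto $\mathcal K$. This ends the round.

Let $\beta$ be the share of the weight that is refuted. By (10), $\delta\ge-2\beta+2\delta(1-\beta)$, so $\beta\ge\delta/4$. After $t$ completed rounds, the total weight is therefore at most $e^{-t\delta/8}$.

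On the other hand, (9) gives in each completed round an index $j$ with $\langle v(x),p_j-x\rangle\ge3\delta$. If $\mathbf q$ is refuted, then $\langle v(x),p_j-q_j\rangle\ge\delta$, so its $j$th child $\mathbf q'$ satisfies
$$\|\mathbf q'-\mathbf p\|^2\le\|\mathbf q-\mathbf p\|^2-\delta^2.$$
Follow these children from the initial tuple, whose squared distance from $\mathbf p$ is at most $4M$. This line of descent is refuted at most $4M/\delta^2$ times, so its weight is always at least $(2M)^{-4M/\delta^2}$.

Comparing the two bounds gives $t\le32M\ln(2M)/\delta^3$. Each round costs at most $(N+1)\kappa^{c(1+w^2/\delta^2)}$ evaluations, and (8) follows. ∎

**Corollary 3.3** *Let $L\ge2$ and $0<\varepsilon\le1$. Let $A$ be $G$-$1$-inverse strongly monotone, let $T_1,\dots,T_N$ be $G$-nonexpansive, and let all of them be $L$-Lipschitz. Suppose that $A^{-1}(0)\cap\bigcap_iF(T_i)$ contains a dominating set of width at most $w$. Then a point with $\|Ax\|\le\varepsilon$ and $\|x-T_ix\|\le2\varepsilon$ for all $i$ can be found within the bound (8).*

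*Proof* Take $A_0=A$ and $A_i=(I-T_i)/2$. For $i\ge1$, (7) is equivalent to $\|T_ix-p\|\le\|x-p\|$. ∎

The next theorem, proved in Sect. 4, shows that the exponent has the right order.

**Theorem 3.4** *There are absolute constants $c_0,\varepsilon_0,K_0,L_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $L\ge2$. Fix one of two settings:*

(a) *$w\ge K_0\varepsilon$ and $\mu=w^2/\varepsilon^2$, and a set is called small if its width is at most $w$;*

(b) *$k\ge\varepsilon^{-3}$ and $\mu=\varepsilon^{-2}\ln k$, and a set is called small if it has at most $k$ points.*

*Then we have the following.*

(i) *There are a finite-dimensional $H$ and a set $C$ such that every randomized method using at most $L^{c_0\mu}$ evaluations fails, with probability at least $2/3$, to return a point with $\|Ax\|\le\varepsilon$ for some $L$-Lipschitz $G$-$1$-inverse strongly monotone operator $A$ whose zeros contain a small dominating set.*

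(ii) *If $L\ge L_0$, the same holds in an infinite-dimensional $H$ for the residual $\|x-Tx\|$ of an $L$-Lipschitz $G$-nonexpansive mapping whose fixed points contain a small dominating set.*

*In both cases $G$ is symmetric, the solution set is convex, and any two solutions are adjacent.*

Since $k$ points of $C$ have width at most $\sqrt{2\ln k}$, we obtain the following result.

**Corollary 3.5** *Let $0<\varepsilon\le\varepsilon_0$, $L\ge2$ and $k\ge\varepsilon^{-3}$. Consider $L$-Lipschitz $G$-$1$-inverse strongly monotone operators with a dominating set of at most $k$ zeros. In the worst case over $H$ and $C$, the number of evaluations needed for $\|Ax\|\le\varepsilon$ is $k^{\Theta(\varepsilon^{-2}\ln L)}$. This holds for deterministic methods and for randomized methods with success probability $2/3$.*

Inverse strong monotonicity can also be weakened to a set version of the Minty condition.

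**Corollary 3.6** *Let $A:C\to H$ be $1$-Lipschitz, and let $D\subseteq C$ have width at most $w$. Suppose that for every $y\in C$ some $p\in D$ satisfies $\langle Ay,y-p\rangle\ge0$. For $0<\varepsilon\le1$, a point with $\|x-P_C(x-Ax/2)\|\le\varepsilon$ can be found with $\varepsilon^{-3}e^{O(1+w^2/\varepsilon^2)}$ evaluations. For small $\varepsilon$ and large $w/\varepsilon$, at least $e^{\Omega(w^2/\varepsilon^2)}$ evaluations are needed in the worst case.*

*Proof* We use the direction of Solodov and Tseng [18]. Put $y=P_C(x-Ax/2)$ and $d=x-y-(Ax-Ay)/2$. Then
$$\tfrac12\|x-y\|\le\|d\|\le\tfrac32\|x-y\|.$$
For the point $p$ associated with $y$, the projection inequality gives $\langle d,y-p\rangle\ge0$. Hence $\langle d,x-p\rangle\ge\frac12\|x-y\|^2$. Thus $A_0x=d/5$ satisfies (7), and $A_0$ is $1$-Lipschitz. Apply Theorem 3.2 with accuracy $\varepsilon/10$.

For the lower bound, use half of the operator from the proof of Theorem 3.4(i), with $L=2$ and accuracy $4\varepsilon$. By (15) below, the projection in the residual is inactive. ∎

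*Remark 1*

1. Under the hypotheses of [4, Theorem 3.1], one can take $w=0$. Letting $k\to\infty$ in Theorem 3.4 shows that symmetry, domination and pairwise adjacency of the solutions give no dimension-free rate by themselves, for (1) or for any other method.
2. We do not claim that the factor $\varepsilon^{-3}$ or the dependence on $N$ in (8) is optimal. The upper bound in Corollary 3.5 holds for all $k\ge2$, but we prove it sharp only for $k\ge\varepsilon^{-3}$.

## 4 Examples and lower bounds

We need a finite version of the construction in [13]. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, where $n\ge2$. Let $\gamma$ be the piecewise linear path with $\gamma(j)=e_j$, extended by constants outside $[0,n]$. Put
$$\Delta=\{s\gamma(t):s\ge0,\ 0\le t\le n\}.$$

**Lemma 4.1** *There is a $c$-Lipschitz map $g:\Delta\to\Delta$ with $\|g\|_1\le4$ such that:*

(i) *$\|g(\xi)-\xi\|\ge1/4$ whenever $\xi_n=0$;*

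(ii) *if $\xi$ is supported in $\{0,\dots,j\}$, then $g(\xi)$ is supported in $\{0,\dots,j+1\}$.*

*Proof* Put $\chi(t)=\min\{1,(2-t)_+\}$ and define
$$\tfrac14\,g(s\gamma(t))=\begin{cases}e_0,&s\le1,\\ (3-2s)_+e_0+(2s-3)_+\gamma(t-1)+\chi(t)(1-|2s-3|)e_0,&1\le s\le2,\\ \gamma(t+2s-5),&2\le s\le3,\\ \gamma(t+1),&s\ge3.\end{cases}$$
The formulas agree where they overlap. Their values lie in $\Delta$ and have $\ell_1$-norm at most $1$, and (ii) is immediate.

Since $\|\gamma(t)-\gamma(t')\|_1\ge\min\{1,|t-t'|\}$, any $\xi=s\gamma(t)$ and $\xi'=s'\gamma(t')$ in $\Delta$ satisfy
$$|s-s'|\le\|\xi-\xi'\|_1\le2\|\xi-\xi'\|,\qquad s\min\{1,|t-t'|\}\le4\|\xi-\xi'\|.\tag{11}$$
The formula for $g$ is bounded, Lipschitz in $(s,t)$, and constant for $s\le1$. By (11), $g$ is $c$-Lipschitz.

For (i), we may take $t\le n-1$. If $s\le1$, or $2\le s\le3$, or both $1\le s\le2$ and $t\le1$, then $\|g(\xi)\|_1=4\ge s+1$. In the other cases $s\ge1$ and $g(\xi)=s'\gamma(t')$ with $|t-t'|\ge1$. Either way, (11) gives (i). ∎

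*Example 4.2* Let $L\ge2$, let $K\ge2$ be a large absolute constant, and let $\varepsilon\le1/(36K)$. Let $m\ge m_0$ be an integer, where $m_0$ is a large absolute constant. Put
$$\Lambda=4\sqrt L,\qquad r=K\varepsilon,\qquad n=\lfloor L^{m/8}\rfloor+1,\qquad m'=\lceil m\log_2L\rceil.$$
Fix a maximal $(2/\Lambda)$-separated subset $\mathcal P$ of the unit sphere of $\mathbb R^m$. Its projection is a $(2/\Lambda)$-net of $\mathbb B^{m-1}(1)$, so $|\mathcal P|\ge L^{(m-1)/2}$.

The hidden data are distinct points $u_0,\dots,u_n\in\mathcal P$ and a point $h\in\mathbb B^{m'}(1/2)$.

For $x\in\mathbb R^m\times\mathbb R^m$, let $x^{[j]}$ be the first component if $j$ is even and the second if $j$ is odd. Let $U:\mathbb R^{n+1}\to\mathbb R^{2m}$ be the linear map that sends $e_j$ to $u_j$, placed in that component. Define
$$\sigma_j(x)=\Big(\|x^{[j]}\|-\Lambda\big\|x^{[j]}-\|x^{[j]}\|u_j\big\|\Big)_+,\qquad\rho_j=\Big(\sigma_j-\sum_{|i-j|\ge2}\sigma_i\Big)_+.$$
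With $\rho=(\rho_0,\dots,\rho_n)$, put
$$f=U\circ g\circ\rho,\qquad V(x)=\frac{x-f(x)}{\max\{\|x-f(x)\|,\ 1/(96\Lambda)\}}.$$
On $C=\mathbb B^{2m}(1/2)\times\mathbb B^{m'}(1/2)$, define
$$A(x,y)=b(y)\Big(V(x/r),\ \big(1-\|V(x/r)\|\big)\frac{y-h}{\|y-h\|}\Big),\qquad b(y)=\min\Big\{2\varepsilon,\frac{\|y-h\|}4\Big\},$$
with $A(x,h)=0$. Let $E(G)$ consist of all pairs $(z,z')$ with $\langle Az-Az',z-z'\rangle\ge\|Az-Az'\|^2$.

Then $A$ is $L$-Lipschitz and $G$-$1$-inverse strongly monotone, and its zero set is $\{(x,y)\in C:y=h\}$. Moreover, $D_0\times\{h\}$ is dominating for every compact $D_0\subseteq\mathbb B^{2m}(1/2)$ such that
$$\max_{p\in D_0}\langle e,p\rangle\ge9r\quad\text{for all unit vectors }e\in\mathbb R^{2m}.\tag{12}$$

*Solution.* Say that $x$ *points at* $j$ if $\sigma_j(x)>0$. This means that $x^{[j]}\ne0$ and its direction is at distance less than $1/\Lambda$ from $u_j$. Each $x$ points at no more than one even and one odd index. If these two indices are not consecutive, at most one of them survives in $\rho(x)$. Thus $\rho$ maps into $\Delta$, and $\rho(U\xi)=\xi$ for $\xi\in\Delta$.

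Each $\sigma_j$ is $3\Lambda$-Lipschitz, and two points involve at most four indices. So $\rho$ is $24\Lambda$-Lipschitz, and $U$ is $2$-Lipschitz on $\Delta$. It follows that $V$ is $c\Lambda^2$-Lipschitz.

If $x$ does not point at $n$, Lemma 4.1(i) gives
$$\tfrac14\le\|\rho(x)-g(\rho(x))\|=\|\rho(x)-\rho(f(x))\|\le24\Lambda\|x-f(x)\|.$$
Therefore
$$\|V(x)\|=1\quad\text{unless $x$ points at $n$.}\tag{13}$$

The operator $A$ is $(cL/K)$-Lipschitz in $x$ and $\frac14$-Lipschitz in $y$. We fix $K$ so that the first constant is at most $L/2$. Then $A$ is $L$-Lipschitz. Since $b(y)^2/2\le\|A(x,y)\|^2\le b(y)^2$, its zero set is as stated. By definition, $G$ is symmetric, any two zeros are adjacent, and $A$ is $G$-$1$-inverse strongly monotone.

Let $z=(x,y)\in C$, and abbreviate $V=V(x/r)$ and $b=b(y)$. From $\|f\|\le4$ we get $\langle V,x\rangle\ge\|V\|(\|x\|-8r)$. By (12), some $p\in D_0$ satisfies $\langle V,x-p\rangle\ge r\|V\|$. Hence
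$$\langle Az,z-(p,h)\rangle\ge b\,r\|V\|+b(1-\|V\|)\|y-h\|\ge b^2\ge\|Az\|^2,\tag{14}$$
which proves domination.

We also record that
$$z-\theta Az\in C\qquad(0\le\theta\le1).\tag{15}$$
Indeed, the second component moves toward $h$. If $\|x\|\le9r$, the first component ends with norm at most $10r\le1/2$. Otherwise $\langle V,x\rangle\ge2\varepsilon\|V\|$, and its norm does not increase. ∎

The mapping $I-A$ need not preserve edges. The next example repairs this by sending every point, in one step, into a set on which the mapping is a reflection.

*Example 4.3* Keep the notation of Example 4.2. Extend the retraction of Lemma 2.5 by the identity to an $\ell$-Lipschitz map $R:\ell_2\to\ell_2$. Put $R_a(q)=aR(q/a)$ for $a>0$, and $R_0=I$. On $C'=C\times\{q\in\ell_2:\|q\|\le1/2\}$, define
$$T(z,q)=\big(z-\theta Az,\ -R_{b/2}(q)\big),\qquad\theta=(1-2\|q\|/b)_+,$$
where $z=(x,y)$ and $b=b(y)$, and where $\theta=0$ if $b=0$.

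Then $T$ is an $(L/2+c)$-Lipschitz self-map of $C'$ with $F(T)=A^{-1}(0)\times\{0\}$. It is $G'$-nonexpansive for a symmetric graph $G'$ in which any two fixed points are adjacent and $D_0\times\{h\}\times\{0\}$ is dominating. Moreover,
$$\|(z,q)-T(z,q)\|\ge\frac b{\ell+3}\qquad\text{whenever }\|Az\|=b.\tag{16}$$

*Solution.* We have $\|R_aq\|=\max\{a,\|q\|\}$. Together with (15), this shows that $T$ maps $C'$ into itself. If $b>0$, then either $\theta>0$ and $z$ moves, or $q\ne0$ is reflected. This identifies $F(T)$.

Comparing $q$ with a nearest point of the sphere of radius $a$ gives
$$\|R_aq-q\|\le(\ell+1)(a-\|q\|)_+.\tag{17}$$
For $a<a'$ we have $\|R_aq-R_{a'}q\|\le(\ell+1)(a'-a)$. This follows from (17) if $\|q\|\ge a$, and directly from the definition otherwise. So $R_a(q)$ is jointly Lipschitz in $(a,q)$.

The vector $\theta Az$ is given by the formula for $Az$ with $b$ replaced by $(b-2\|q\|)_+$. This factor is Lipschitz and at most $\min\{2\varepsilon,\|y-h\|/4\}$. Hence $\theta Az$ is $(L/2)$-Lipschitz in $x$ and $c$-Lipschitz in $(y,q)$. This proves the Lipschitz bound for $T$.

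Let $G'$ contain all loops, and join $\pi\in F(T)$ to $\zeta\in C'$ in both directions whenever $\|T\zeta-\pi\|\le\|\zeta-\pi\|$. Since $y$ moves toward $h$, the value of $b$ does not increase under $T$. Therefore $T$ maps $C'$ into
$$W=\{(z,q)\in C':\|q\|\ge b(y)/2\}.$$
On $W$ we have $T(z,q)=(z,-q)$, so every point of $W$ is adjacent to every fixed point. Thus $T$ preserves edges and is $G'$-nonexpansive.

To prove domination, let $\zeta=(z,q)\notin W$. Take $p$ from (14) and put $\pi=(p,h,0)$. Since $\|q\|=(1-\theta)b/2$,
$$\|T\zeta-\pi\|^2-\|\zeta-\pi\|^2\le-(2\theta-\theta^2)b^2+\tfrac14(2\theta-\theta^2)b^2\le0.$$

Finally, suppose that $\|Az\|=b$, and let $\eta$ be the left side of (16). Then $\eta\ge\theta b$. By (17),
$$\eta\ge2\|q\|-\tfrac12(\ell+1)\theta b\ge b-\tfrac12(\ell+3)\theta b.$$
These two inequalities imply (16). ∎

*Proof of Theorem 3.4* In Example 4.2, choose $u_0,\dots,u_n$ uniformly without repetition. Choose $h$ uniformly and independently. Fix the random choices of a method that makes at most $L^{m/8}$ evaluations. Count its output as one more query, and pad the list to $n$ queries $z_i=(x_i,y_i)$, $1\le i\le n$.

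Call $z_i$ *lucky* if $x_i$ points at some $j\ge i$, or if $\|y_i-h\|<8\varepsilon$. Suppose that $z_i$ is not lucky. By (13),
$$Az_i=\big(2\varepsilon V(x_i/r),0\big),\qquad\|Az_i\|=b(y_i)=2\varepsilon.$$
By Lemma 4.1(ii), this answer can be computed from $u_0,\dots,u_i$ by setting $\sigma_j=0$ for $j\ge i$.

Consider the modified run in which every query is answered by this rule. It agrees with the true run up to the first lucky query. In the modified run, $z_i$ depends only on $u_0,\dots,u_{i-1}$. Given these, each later $u_j$ is uniform on at least $|\mathcal P|-n$ values, and at most one value makes $x_i$ point at $j$. Also,
$$\mathbb P(\|y_i-h\|<8\varepsilon)\le(16\varepsilon)^{m'}\le L^{-m}.$$
The probability of any lucky query is therefore at most
$$\frac{n^2}{L^{(m-1)/2}-n}+nL^{-m}\le\frac13$$
for all $L\ge2$, once $m_0$ is large enough. Averaging over the random choices of the method, we find one instance on which it fails with probability at least $2/3$.

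It remains to choose $m\ge c\mu$ and a small set $D_0$ satisfying (12).

In setting (a), take $m=\lfloor w^2/(162r^2)\rfloor$, and let $D_0$ be the sphere of radius $9r$. Its width is at most $9r\sqrt{2m}\le w$.

In setting (b), put
$$s=\lfloor(36r)^{-2}\rfloor,\qquad t=\lfloor\log_9(k/s)\rfloor,\qquad m=st.$$
Split $\mathbb R^{2m}$ into $s$ orthogonal blocks of dimension $2t$. The unit sphere of each block has a $1$-net of at most $9^t$ points. Let $D_0$ be the union of these nets, scaled by $1/2$, so that $|D_0|\le k$. Every unit vector has a block of norm at least $1/\sqrt s$. Its inner product with some point of $D_0$ is then at least $1/(4\sqrt s)\ge9r$. Since $k/s\ge k^{1/3}\ge9$, we have $m\ge c\,\varepsilon^{-2}\ln k$.

In both settings $m\ge m_0$ if $K_0$ is large and $\varepsilon_0$ is small. This proves (i).

For (ii), use Example 4.3 with $(\ell+3)\varepsilon$ in place of $\varepsilon$, and adjust the constants. The mapping $T$ is $L$-Lipschitz for $L\ge L_0$. At a query $(z,q)$ whose first component is not lucky, $T(z,q)$ is determined by $z$, $q$ and $Az$. By (16), the residual there is at least $2\varepsilon$. The same argument now applies. ∎

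## References

1. Jachymski, J.: The contraction principle for mappings on a metric space with a graph. Proc. Am. Math. Soc. **136**, 1359–1373 (2008)
2. Tiammee, J., Kaewkhao, A., Suantai, S.: On Browder's convergence theorem and Halpern iteration process for $G$-nonexpansive mappings in Hilbert spaces endowed with graphs. Fixed Point Theory Appl. **2015**, 187 (2015)
3. Kangtunyakarn, A.: The variational inequality problem in Hilbert spaces endowed with graphs. J. Fixed Point Theory Appl. **22**, 4 (2020)
4. Khuangsatung, W., Singta, A., Kangtunyakarn, A.: A regularization method for solving the $G$-variational inequality problem and fixed-point problems in Hilbert spaces endowed with graphs. J. Inequal. Appl. (2024)
5. Karamardian, S.: Generalized complementarity problem. J. Optim. Theory Appl. **8**, 161–168 (1971)
6. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)
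7. Soleymani, A., Farina, G., Jaillet, P.: Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691 (2026)
8. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complex. **5**, 379–416 (1989)
9. Rubinstein, A.: Settling the complexity of computing approximate two-player Nash equilibria. In: Proc. 57th IEEE FOCS (2016)
10. Barman, S.: Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In: Proc. 47th ACM STOC (2015)
11. Federer, H., Fleming, W.H.: Normal and integral currents. Ann. Math. **72**, 458–520 (1960)
12. Auer, P., Long, P.M.: Structural results about on-line learning models with and without queries. Mach. Learn. **36**, 147–181 (1999)
13. Lin, P.K., Sternfeld, Y.: Convex sets with the Lipschitz fixed point property are compact. Proc. Am. Math. Soc. **93**, 633–639 (1985)
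14. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
15. Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press, Cambridge (1989)
16. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. **49**, 263–265 (1952)
17. Benyamini, Y., Sternfeld, Y.: Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. Am. Math. Soc. **88**, 439–445 (1983)
18. Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**, 1814–1830 (1996)
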